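\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\law}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\model}{\mathscr R}
\newcommand{\nulls}{\mathscr N}

\title{Conditional independence testing with known noise and arbitrary regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
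\maketitle

\begin{abstract}
Model-X tests of conditional independence take the law of the predictor given the covariates as known, and doubly robust tests assume that two regression errors have a small product. We show that these assumptions can be traded for knowledge of the noise. Suppose only that the two conditional laws lie in given closed families, and may vary arbitrarily with atomless covariates. Then a test with finite-sample level that is consistent against every dependent law in the model exists if and only if one of the families contains no nontrivial mixture of its own members. One-parameter natural exponential families qualify unless they are binary. For two non-binary families with means in compact intervals, the smallest detectable conditional covariance has order $(E_x+n^{-1/4})(E_y+n^{-1/4})$, where $E_x,E_y$ are the regression errors. When the variance functions are quadratic, we modify the generalized covariance measure (GCM) test so that it is valid in finite samples however poorly the regressions are learned. If both errors are $o(n^{-1/4})$, it is asymptotically optimal among valid tests against one-sided partially linear local alternatives. Its efficiency relative to the GCM test is an explicit function of skewness and kurtosis, equal to $1/2$ for Poisson data and for Gaussian data with known variances. In Gaussian linear models with $p\ge n^{1+c}$ covariates, this factor is already unavoidable if the null allows sparsity $s\gg\sqrt n/\log p$.
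\end{abstract}

\section{Introduction}

\subsection{Conditional independence testing and the product condition}

We observe $n$ independent copies $(X_i,Y_i,Z_i)$ of $(X,Y,Z)\sim\law$, with $Z\in\R^p$, and wish to test
\[
H_0:\ X\indep Y\mid Z
\]
at level $\alpha\in(0,1)$. For continuous $Z$, a test that is valid on the whole null has no power beyond its level \cite{SP}. The two main remedies restrict how $X$ and $Y$ depend on $Z$. Model-X tests assume that $\law(X\mid Z)$ is known, and are valid in finite samples \cite{CFJL}. Doubly robust tests such as the GCM test \cite{SP} regress both variables on $Z$. They are asymptotically valid if the root mean squared errors of the regressions satisfy
\begin{equation}\label{eq:product}
E_xE_y=o(n^{-1/2}).
\end{equation}

Niu, Chakraborty, Dukes and Katsevich \cite{NCDK} showed that the two remedies merge when $\law(X\mid Z)$ is learned in sample. The distilled conditional randomization test then relies on \eqref{eq:product} and is asymptotically equivalent to the GCM test, which they prove optimal against partially linear alternatives. The finite-sample guarantee is lost along the way. In their simulations, lasso-based versions of both tests reject too often even in a Gaussian linear model with unit noise variances.

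This leaves a basic question. Can a test learn the regressions from the data, remain valid in finite samples \emph{however badly} they are learned, and still detect alternatives of order $n^{-1/2}$ when they are learned well?

In the Gaussian model just mentioned, it can. Let $R_x,R_y$ be the residuals of any two predictions made from $Z$. Under the null, $\E[(R_x-R_y)^2]\ge2$, because regression error can only add to the noise. A conditional correlation $\rho>0$, together with good predictions, lowers this quantity to about $2-2\rho$. No regression error can imitate such a drop. This paper determines how far the phenomenon extends and what it costs.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{We characterize the noise models under which conditional independence is testable.} Suppose that the two conditional laws lie in given closed families and that $Z$ is atomless. Valid testing with consistency against every dependent law in the model is possible exactly when one family is \emph{mixture-free} (Section~\ref{sec:testable}). For example, it is enough to know that $X\mid Z$ is Poisson, with no assumption on its mean or on $\law(Y\mid Z)$.

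\item \textbf{The product of the regression errors can be bounded from the data.} For two non-binary exponential families with means in compact intervals, the detection boundary for the expected conditional covariance is $(E_x+n^{-1/4})(E_y+n^{-1/4})$. It is attained without knowing $E_x$ or $E_y$. A binary variable replaces its factor by a constant (Section~\ref{sec:boundary}).

\item \textbf{A finite-sample valid version of the GCM test is optimal.} Suppose also that the variance functions are quadratic. We construct a test that is valid for every sequentially fitted learner. When both errors are $o(n^{-1/4})$, it attains the power envelope against one-sided partially linear local alternatives. Its efficiency relative to the GCM test is
\[
\frac{\kappa_x\kappa_y}{2+\kappa_x\kappa_y},\qquad \kappa^2=\text{kurtosis}-\text{skewness}^2-1 .
\]
Under an integrability condition, we also find the envelope for general non-binary exponential families and general local alternatives, including those with interactions (Section~\ref{sec:optimal}).

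\item \textbf{For Gaussian noise with known variances, the envelope is exact in every sample size and dimension.} The limiting efficiency is $1/2$. When $p\ge n^{1+c}$, assuming that both regressions are linear and $s$-sparse does not improve it if $s\gg\sqrt n/\log p$ (Section~\ref{sec:gaussian}).
\end{enumerate}

Knowing the noise is a real assumption. It is natural for Poisson and binomial counts, which have no free dispersion parameter. For Gaussian data it means knowing the variances. A lower bound on the variances is enough for validity, but Theorem~\ref{thm:gaussian} shows that power against local alternatives requires the bound to be tight.

\subsection{Related work}

The hardness theorem of \cite{SP} was revisited in \cite{NBW,KNBW,He} and extended to pointwise level by Sutherland \cite{Suth}. The positive results surveyed in \cite{Suth} assume discrete $Z$, a known conditional law, or smoothness in $Z$. Relaxations of the model-X assumption retain a parametric regression model \cite{HJ}, known first and second moments \cite{KR}, or accurate estimates \cite{BWBS,LL,ZHYS}. Tang, Ma and Li \cite{TML} study the semiparametric efficiency of residual correlation tests under Gaussian additive noise with nonparametrically estimated regressions. We know of no earlier characterization of testability, or efficiency theory, in which the regression functions are free under the null.

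Structure-agnostic theory asks which rates are attainable \emph{given} bounds on the regression errors \cite{BKW,GYCF}, and how the noise law affects those rates \cite{JMS}. Liu, Mukherjee and Robins \cite{LMR} give tests that can reveal that a doubly robust estimator has a large bias. We need the opposite kind of statement, an upper confidence bound on the bias.

Several of our tools are classical. With known variance, a squared regression error can be estimated to accuracy $n^{-1/2}$; this is the basis of honest confidence balls \cite{Li,Baraud}. We estimate it with the overdispersion score \cite{Cox,Lindsay}, which is an orthogonal polynomial in the families of Morris \cite{Morris}. Our lower bounds combine the idea of hiding a confounder in $Z$ \cite{SP} with convex hulls and least favorable mixtures \cite{Kraft,LS}. Our calibration adapts the hedging proof of the central limit theorem \cite{SV}. Restrictions on the noise have also been used to identify causal graphs \cite{PB,PR}, and the Gaussian inequality above resembles the variance criterion for entanglement in \cite{DGCZ}.

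\subsection{Notation, definitions, and preliminaries}\label{sec:prelim}

\paragraph{Noise models.}
Let $X$ and $Y$ take values in Polish spaces. A \emph{noise model} for $X$ assigns to each $z$ a nonempty weakly closed set $\cP_z$ of laws. For measurability, we require countably many Markov kernels $z\mapsto P_{j,z}$ whose values form a dense subset of each $\cP_z$. This is automatic when $\cP_z=\cP$ does not depend on $z$. Given a noise model $\cQ_z$ for $Y$ as well, let
\[
\model=\{\law:\law(X\mid Z)\in\cP_Z,\ \law(Y\mid Z)\in\cQ_Z\text{ a.s.}\},\qquad
\nulls=\{\law\in\model:X\indep Y\mid Z\}.
\]
These conditions impose no relation between different values of $z$. A test $\phi_n$ has \emph{level} $\alpha$ if $\sup_{\law\in\nulls}\E_\law\phi_n\le\alpha$. A sequence has \emph{asymptotic level} $\alpha$ if the limit superior of this supremum is at most $\alpha$. We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

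\paragraph{Regressions.}
For real $X,Y$, put $\mu_x(Z)=\E[X\mid Z]$ and $\mu_y(Z)=\E[Y\mid Z]$. \emph{Sequential fits} are functions $\widehat\mu_{x,i},\widehat\mu_{y,i}$ computed by any method from the first $i-1$ observations. For power, but never for validity, we will assume
\begin{equation}\label{eq:rate}
\frac1n\sum_{i=1}^n\big\{(\widehat\mu_{x,i}-\mu_x)^2(Z_i)+(\widehat\mu_{y,i}-\mu_y)^2(Z_i)\big\}=o_P(n^{-1/2}).
\end{equation}
For a fixed law, this holds if the learners have mean squared error $o(k^{-1/2})$ on $k$ observations. It suffices to refit each time the sample size doubles.

\paragraph{Exponential families.}
Sections~\ref{sec:boundary} and~\ref{sec:optimal} use the following setting.
\begin{itemize}
\item[(EF)] $\cP=\{P_\mu:\mu\in I\}$ and $\cQ=\{Q_\mu:\mu\in J\}$ are one-parameter natural exponential families on $\R$, indexed by their means. The intervals $I,J$ are compact with nonempty interior, and the corresponding natural parameters are interior to the natural parameter spaces.
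\end{itemize}
A family is \emph{binary} if it is supported on two points. Let $V_x(m)$ be the variance of $P_m$, and define
\[
H_x(x;m)=(x-m)^2-V_x'(m)(x-m)-V_x(m),\qquad \kappa_x^2(m)=2+V_x''(m).
\]
The third and fourth cumulants of $P_m$ are $V_xV_x'$ and $V_x(V_x'^2+V_xV_x'')$. It follows that $\kappa_x^2$ is the kurtosis minus the squared skewness minus one. It also follows that, under $P_m$,
\begin{equation}\label{eq:H}
H_x(\cdot\,;m)\text{ is orthogonal to $1$ and $x$, and has variance }\kappa_x^2(m)V_x^2(m).
\end{equation}
A nonzero quadratic has at most two roots, so $\kappa_x>0$ unless the family is binary. In the non-binary case set
\[
A_x(x;m)=2H_x(x;m)\big/\min_I\kappa_x^2 .
\]
The second moment $\mu^2+V_x(\mu)$ has second derivative $\kappa_x^2(\mu)$, and $\E_{P_\mu}H_x(X;m)$ is its first-order Taylor remainder at $m$. Hence
\begin{equation}\label{eq:A}
(\mu-m)^2\le\E_{P_\mu}A_x(X;m)\le C(\mu-m)^2\qquad(\mu,m\in I).
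\end{equation}
Define $V_y,H_y,\kappa_y,A_y$ in the same way. Constants $C$ may change from line to line.

\section{Testing is possible exactly when one noise model is mixture-free}\label{sec:testable}

\begin{definition}
A set $\cP$ of laws is \emph{mixture-free} if every probability measure $\pi$ on $\cP$ with $\int P\,d\pi(P)\in\cP$ is a point mass.
\end{definition}

Let $\cM_z$ be the set of all mixtures $\int P\otimes Q\,d\pi(P,Q)$, where $\pi$ is a probability measure on $\cP_z\times\cQ_z$. Let $D$ be the set of $z$ at which neither $\cP_z$ nor $\cQ_z$ is mixture-free.

\begin{theorem}\label{thm:testable}
For any two noise models, the following hold.
\begin{enumerate}
\item[(a)] There are level $\alpha$ tests $\phi_n$ whose power tends to one at every law with $\P[\law(X,Y\mid Z)\notin\cM_Z]>0$.
\item[(b)] If $Z$ is atomless and $\law(X,Y\mid Z)\in\cM_Z$ a.s., then $\E_\law\phi\le\sup_{\law'\in\nulls}\E_{\law'}\phi$ for every $n$ and every test $\phi$.
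\item[(c)] The set $D$ is universally measurable. The tests in (a) are consistent against every $\law\in\model\setminus\nulls$ with $\P[Z\in D]=0$. Conversely, let $\nu$ be atomless with $\nu(D)>0$. Then there is a law in $\model\setminus\nulls$ with $Z\sim\nu$ against which no level $\alpha$ test has power above $\alpha$, for any $n$.
\end{enumerate}
\end{theorem}

A singleton is mixture-free, which is the model-X case. The set of all laws on $\R$ is not, which is the situation of the hardness theorem. Between these lie many mixture-free models with an unknown regression function.
\begin{itemize}
\item \emph{Non-binary exponential families.} The second moment is a strictly convex function of the mean. By Jensen's inequality, a nontrivial mixture cannot match both moments of a member. This covers (EF), and also the full Poisson family, the full Gaussian family with known variance, and binomials with at least two trials.
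\item \emph{Additive noise with any known law $P_0$ on $\R^k$.} If $\pi*P_0$ is the shift of $P_0$ by $a$, then the characteristic function of $\pi$ equals $e^{it\cdot a}$ near zero. Thus $\pi$ is a point mass.
\end{itemize}
In these cases $\law(Y\mid Z)$ may be arbitrary. The Bernoulli family is not mixture-free, and neither is the Gaussian family with both mean and variance free.

\section{The product of the regression errors can be certified}\label{sec:boundary}

We next ask how small a dependence can be detected. Assume (EF). Fix measurable functions $\widehat\mu_x:\R^p\to I$ and $\widehat\mu_y:\R^p\to J$, for instance fits from an independent half of the data. Put
\[
\theta=\E[\Cov(X,Y\mid Z)],\qquad E_x^2=\E(\widehat\mu_x-\mu_x)^2(Z),\qquad E_y^2=\E(\widehat\mu_y-\mu_y)^2(Z).
\]
The GCM estimate $\widehat\theta=n^{-1}\sum_i(X_i-\widehat\mu_x(Z_i))(Y_i-\widehat\mu_y(Z_i))$ has bias at most $E_xE_y$. By \eqref{eq:A}, averaging $A_x$ gives an upper confidence bound on $E_x^2$. Let $\delta_x=n^{-1/4}$ if $\cP$ is non-binary and $\delta_x=1$ if it is binary. Define $\delta_y$ likewise.

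\begin{theorem}\label{thm:boundary}
Assume (EF).
\begin{enumerate}
\item[(a)] There is an interval centered at $\widehat\theta$ which, under every $\law\in\model$, covers $\theta$ with probability at least $1-\alpha$ and has expected length at most
\[
C(E_x+\delta_x)(E_y+\delta_y).
\]
The constant depends only on $\alpha,\cP,\cQ$.
\item[(b)] Suppose $\widehat\mu_x,\widehat\mu_y$ take values in compact subsets $I_0,J_0$ of the interiors of $I,J$. For every $\eta>0$ there is $c>0$, depending only on $\eta,\cP,\cQ,I_0,J_0$, with the following property. For all $n$, all $\epsilon_x,\epsilon_y\in[0,1]$, every atomless $\nu$ and every level $\alpha$ test $\phi_n$, some $\law\in\model$ with $Z\sim\nu$ satisfies
\[
E_x\le\epsilon_x,\qquad E_y\le\epsilon_y,\qquad \theta\ge c(\epsilon_x+\delta_x)(\epsilon_y+\delta_y),\qquad \E_\law\phi_n\le\alpha+\eta .
\]
\end{enumerate}
Both parts also hold, with $\delta_y=1$, when $\cQ$ is the set of all laws on $J$.
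\end{theorem}

Reject when the interval excludes zero. By Markov's inequality, this level $\alpha$ test has power at least $1-\alpha-\eta$ once $|\theta|$ exceeds $1/\eta$ times the bound in (a). Parts (a) and (b) therefore match up to constants. With accurate regressions, the boundary is $n^{-1/2}$ if neither family is binary, $n^{-1/4}$ if one is, and constant if both are.

The theorem also shows which part of double robustness can be verified. For non-binary families, the data can confirm that both errors are of order $n^{-1/4}$. They cannot confirm that one error is so much smaller that it compensates for a slower rate in the other.

\section{A finite-sample valid GCM test is optimal}\label{sec:optimal}

Throughout this section, (EF) holds and neither family is binary. A \emph{base law} is a law $\law_0\in\nulls$ with atomless $Z$ whose regression functions take values in compact subsets of the interiors of $I,J$. A \emph{local alternative with score $S$} is a sequence $\law_n$ with the same law of $Z$ such that
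\[
\int\Big\{\sqrt n\big(\sqrt{d\law_n}-\sqrt{d\law_0}\big)-\tfrac12S\sqrt{d\law_0}\Big\}^2\to0,
\]
where $S\in L^2(\law_0)$ and $\E_{\law_0}[S\mid Z]=0$. Let $R_x=X-\mu_x(Z)$ and $R_y=Y-\mu_y(Z)$ be the true residuals at $\law_0$, and let $\sigma_0^2=\E_{\law_0}[R_x^2R_y^2]$. We call a score \emph{partially linear} if
\begin{equation}\label{eq:score}
S=hR_xR_y+h_x(Z)R_x+h_y(Z)R_y,\qquad h>0,
\end{equation}
with $h_x,h_y$ square integrable. The generalized partially linear alternatives of \cite{NCDK} have scores of this form. Under the assumptions of \cite[Theorem 3]{NCDK}, the GCM test has limiting power $\Phi(h\sigma_0-z_{1-\alpha})$ against them.

\subsection{The certified GCM test}

In this subsection, suppose that $V_x$ and $V_y$ are polynomials of degree at most two. Then $\kappa_x,\kappa_y$ are constants. For $m=(m_x,m_y)\in I\times J$, define
\[
\gamma=\frac{\kappa_x\kappa_y}{2+\kappa_x\kappa_y},\qquad
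\tau(m)=\sqrt{\frac{\kappa_xV_y(m_y)}{\kappa_yV_x(m_x)}},\qquad
v(m)=\frac{V_x(m_x)V_y(m_y)}{\gamma}.
\]
We penalize the product of residuals by the two overdispersion scores:
\begin{equation}\label{eq:psi}
\psi_m(x,y)=(x-m_x)(y-m_y)-\frac{\tau(m)}2A_x(x;m_x)-\frac1{2\tau(m)}A_y(y;m_y).
\end{equation}
If $X$ and $Y$ are independent members of the two families with means $m_x+a$ and $m_y+b$, then
\begin{equation}\label{eq:negative}
\E\psi_m(X,Y)=-\frac{(\tau(m)a-b)^2}{2\tau(m)}\le0 .
\end{equation}
So regression errors can only lower the mean. When $a=b=0$, the three terms in \eqref{eq:psi} are orthogonal, and \eqref{eq:H} shows that the variance is $v(m)$.

We turn \eqref{eq:negative} into a test by betting on the summands. The bets are chosen so that, when the fits are good, the final wealth approximates the indicator that a $z$-test rejects. The test is valid on a larger class than $\nulls$. Let $\nulls^+$ consist of all conditionally independent laws with
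\[
\Var(X\mid Z)\ge V_x(\mu_x(Z)),\qquad \Var(Y\mid Z)\ge V_y(\mu_y(Z)),\qquad \E[X^6+Y^6]\le M_0,
\]
where $M_0$ is any constant large enough that $\nulls\subseteq\nulls^+$.

\begin{algo}[Certified GCM test]\label{alg}
The inputs are the data and sequential fits with values in $I$ and $J$.
\begin{enumerate}
\item For $i\le n$, compute
\[
m_i=(\widehat\mu_{x,i}(Z_i),\widehat\mu_{y,i}(Z_i)),\qquad \widehat v_i=\frac1i\sum_{j\le i}v(m_j),\qquad \xi_i=\frac{\psi_{m_i}(X_i,Y_i)}{\sqrt{\widehat v_i}} .
\]
We have $|\xi_i|\le C_0(1+X_i^2+Y_i^2)$ for a constant $C_0$ determined by $\cP,\cQ$. Set $M=9C_0^3(1+M_0)$, which bounds $\E|\xi_i|^3$ on $\nulls^+$.
\item Set $\varepsilon=\alpha/(4\log(en))$, $c_n=\sqrt{1+\varepsilon^2}\,z_{1-\alpha+3\varepsilon}$, and
\[
u(x,t)=\Phi\Big(\frac{x-c_n}{\sqrt{1+\varepsilon^2-t}}\Big),\qquad 0\le t\le1 .
\]
\item For $0\le k\le n$, compute $G_k=n^{-1/2}\sum_{i\le k}\xi_i$ and
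\[
W_k=\alpha-\frac{M^{1/3}}{\varepsilon n^{1/6}}+\frac1{\sqrt n}\sum_{i\le k}\partial_xu\Big(G_{i-1},\frac{i-1}n\Big)\,\xi_i .
\]
\item Reject if there is $k\le n$ with $W_k\ge1$ and $W_j\ge0$ for all $j<k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:cgcm}
Assume (EF), with non-binary families and variance functions of degree at most two.
\begin{enumerate}
\item[(a)] For every $n$ and all sequential fits with values in $I$ and $J$, the certified GCM test rejects with probability at most $\alpha$ under every law in $\nulls^+$.
\item[(b)] Suppose \eqref{eq:rate} holds under a base law $\law_0$. Against every local alternative with score \eqref{eq:score}, the power of the test converges to
\[
\Phi\big(\sqrt\gamma\,h\sigma_0-z_{1-\alpha}\big).
\]
No sequence of tests with asymptotic level $\alpha$ over $\nulls$ has a larger limit superior of power.
\end{enumerate}
\end{theorem}

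The competitors in (b) may know the alternative, and they need only be valid within the exponential families. Thus $1/\gamma$ is the exact cost, in sample size, of dropping the product condition from the null. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lll}
Family of $X\mid Z$ & Family of $Y\mid Z$ & Efficiency $\gamma$\\\hline
Gaussian or Poisson & Gaussian or Poisson & $1/2$\\
Binomial, two trials & Gaussian or Poisson & $\sqrt2-1$\\
Binomial, $k\ge2$ trials & Binomial, $k$ trials & $(k-1)/(2k-1)$\\
Gamma or neg.\ binomial, shape $r$ & Gamma or neg.\ binomial, shape $r$ & $(r+1)/(2r+1)$
\end{tabular}
\caption{Optimal efficiency relative to the GCM test. Gaussian variances and shape parameters are known.}
\label{tab}
\end{table}

The test also tolerates hidden confounding. Suppose that the conditions defining $\nulls^+$ hold given $(Z,U)$ for an unobserved $U$. Part (a), applied with fits that ignore $U$, shows that the level is still at most $\alpha$.

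\subsection{The power envelope for general local alternatives}

We now allow arbitrary variance functions. Fix a base law $\law_0$. Let $\cC\subseteq L^2(\law_0)$ be the closed convex cone generated by the square integrable functions $d\law/d\law_0-1$, where $\law\in\nulls$ has the same law of $Z$ as $\law_0$. Put
\[
\Delta(S)=\inf_{T\in\cC}\|S-T\|_{L^2(\law_0)} .
\]
For attainability we use an integrability condition.
\begin{itemize}
\item[(INT)] In each family, if $\vartheta,\vartheta'$ are the natural parameters of two members, then $2\vartheta-\vartheta'$ is interior to the natural parameter space.
\end{itemize}
This always holds for Gaussian, Poisson and boundedly supported families.

\begin{theorem}\label{thm:envelope}
Assume (EF) with non-binary families, and let $\law_n$ be a local alternative with score $S$.
\begin{enumerate}
\item[(a)] Every sequence of tests with asymptotic level $\alpha$ satisfies
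\[
\limsup_n\E_{\law_n}\phi_n\le\Phi(\Delta(S)-z_{1-\alpha}).
\]
\item[(b)] Under (INT), the bound is attained by a sequence of level $\alpha$ tests, which may depend on the alternative.
\item[(c)] For the score \eqref{eq:score}, $\Delta(S)^2\le h^2\,\E_{\law_0}[\gamma(Z)R_x^2R_y^2]$. Here $\gamma(Z)=\kappa_x\kappa_y/(2+\kappa_x\kappa_y)$, evaluated at $(\mu_x(Z),\mu_y(Z))$.
\end{enumerate}
\end{theorem}

Usual semiparametric theory projects the score on a linear space of first derivatives. The cone $\cC$ also contains \emph{second} derivatives, which arise from perturbing the regressions by $\pm n^{-1/4}$ with rapidly varying signs. These directions cause the loss of efficiency. The loss is only partial because any such perturbation also creates overdispersion.

\section{For Gaussian noise, the envelope is exact in every dimension}\label{sec:gaussian}

Let $\cP=\cQ=\{N(\mu,1):\mu\in\R\}$. Other known variances reduce to this case by scaling. The regression functions are now unrestricted, and $p$ may depend on $n$. Formula \eqref{eq:psi} becomes one minus half the squared difference of the residuals, and a simpler calibration is available. Let $\chi^2_{n,\alpha}$ be the lower $\alpha$ quantile of $\chi^2_n$, and define
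\begin{equation}\label{eq:chisq}
\phi_n^\chi=\one\Big\{\sum_{i=1}^nU_i^2\le\chi^2_{n,\alpha}\Big\},\qquad
U_i=\frac{(X_i-\widehat\mu_{x,i}(Z_i))-(Y_i-\widehat\mu_{y,i}(Z_i))}{\sqrt2}.
\end{equation}
We consider alternatives with atomless $Z$ and
\begin{equation}\label{eq:gaussalt}
(X,Y)\mid Z\sim N\big((\mu_x(Z),\mu_y(Z)),\Sigma\big).
\end{equation}

\begin{theorem}\label{thm:gaussian}
For unit-variance Gaussian noise models, the following hold.
\begin{enumerate}
\item[(a)] The test $\phi_n^\chi$ has level $\alpha$ for all $n$, all $p$ and all sequential fits.
\item[(b)] Let $\Sigma$ have eigenvalues $\lambda_1\ge\lambda_2>0$, with $\lambda_1\ge1$. The maximum power of a level $\alpha$ test against \eqref{eq:gaussalt} is
\[
\P\big[\min(\lambda_2,1)\,\chi_n^2\le\chi^2_{n,\alpha}\big].
\]
If $\Sigma$ has unit diagonal and positive correlation, then $\phi_n^\chi$ with the true regressions attains it.
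\item[(c)] Consider any sequence of alternatives \eqref{eq:gaussalt} with
\begin{equation}\label{eq:sigman}
\Sigma=\begin{pmatrix}1&h/\sqrt n\\h/\sqrt n&1\end{pmatrix}+o(n^{-1/2}),\qquad h>0 .
\end{equation}
The maximum power converges to $\Phi(h/\sqrt2-z_{1-\alpha})$. So does the power of $\phi_n^\chi$, provided \eqref{eq:rate} holds along the sequence.
\end{enumerate}
\end{theorem}

Part (a) applies to the null model of \cite[Section 3]{NCDK}, even with the fit $\widehat\mu_y\equiv0$ used there as a counterexample. Condition \eqref{eq:sigman} includes the partially linear model $Y\mid X,Z\sim N(hX/\sqrt n+g(Z),1)$. Part (b) shows why the noise level must be known. If the true variances are $\sigma^2>1$ while the null allows variance one, then no correlation $\rho$ with $|\rho|\le1-\sigma^{-2}$ can be detected.

One might suspect that the factor $1/2$ comes from admitting very irregular regression functions. The next result shows that sparse linear functions already force it.

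\begin{theorem}\label{thm:sparse}
Suppose $p\ge n^{1+c}$ for a fixed $c>0$, $s\ge2$, and $s\log p/\sqrt n\to\infty$. Let $\phi_n$ have asymptotic level $\alpha$ over just those laws in $\nulls$ for which $Z\sim N(0,I_p)$ and each regression function is linear with at most $s$ nonzero coefficients. Consider alternatives \eqref{eq:gaussalt}--\eqref{eq:sigman} with $Z\sim N(0,I_p)$ and linear regression functions having at most $s/2$ nonzero coefficients each. Along any such sequence,
\[
\limsup_n\E\phi_n\le\Phi(h/\sqrt2-z_{1-\alpha}).
\]
\end{theorem}

For $s=o(\sqrt n/\log p)$, the lasso satisfies \eqref{eq:product} and doubly robust tests have limiting power $\Phi(h-z_{1-\alpha})$ \cite{DML}. Once the null allows sparsity above that threshold, the sparsity assumption buys no power at the alternatives in Theorem~\ref{thm:sparse} where \eqref{eq:rate} holds. The test \eqref{eq:chisq} attains the bound there without assuming it.

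\section{Conclusion}

\paragraph{Knowledge of the noise can replace assumptions on the regressions.}
What makes conditional independence testable under the model-X assumption is that a known law cannot be imitated by a mixture of other admissible laws. Many families with a completely unknown mean share this property.

\paragraph{Regression accuracy can be a condition for power alone.}
For non-binary exponential families with quadratic variance, learned regressions are compatible with both finite-sample validity and power at the $n^{-1/2}$ scale. The price is a constant factor in sample size, which is two for Gaussian and Poisson data.

\paragraph{Future work.}
The finite-sample correction in Algorithm~\ref{alg} was chosen to keep the proof short. It is very conservative at moderate $n$, whereas \eqref{eq:chisq} needs no correction. We have not studied either test numerically. It remains to attain Theorem~\ref{thm:envelope} with learned regressions for non-quadratic variance functions, and to find the envelope when the dispersion is estimated from replicates.

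\appendix

\section{Proofs for Section~\ref{sec:testable}}

We write $R\psi=\int\psi\,dR$. We use the Jankov--von Neumann theorem \cite[Theorems 18.1 and 21.10]{Kechris}: a Borel subset of a product of Polish spaces has a universally measurable projection, and it admits a universally measurable selection on that projection. For a fixed measure, the selection can be made Borel by removing a null set.

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:testable}]
(a) Take $\Psi$ and $b_\psi$ from Lemma~\ref{lem:dual}. Enumerate as $T_1,T_2,\dots$ the functions
\[
\one_B(z)\{\psi(x,y)-b_\psi(z)\},
\]
where $\psi\in\Psi$ and $B$ ranges over a countable algebra generating the Borel sets. Each $T_j$ takes values in $[-1,1]$ and has nonpositive mean on $\nulls$. Reject if the sample mean of some $T_j$ exceeds $\sqrt{2\log(2^j/\alpha)/n}$. Hoeffding's inequality and a union bound give level $\alpha$.

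Suppose $\law(X,Y\mid Z)\notin\cM_Z$ with positive probability. By Lemma~\ref{lem:dual}, for some $\psi\in\Psi$ the bounded function $\E[\psi\mid Z]-b_\psi(Z)$ is positive on a set of positive probability. Approximating this set by a member of the algebra gives $j$ with $\E T_j>0$. The law of large numbers gives consistency.

(b) Let $Z\sim\nu$. Consider the pairs $(z,\pi)$ with $\pi(\cP_z\times\cQ_z)=1$ and $\int P\otimes Q\,d\pi=\law(X,Y\mid Z=z)$. They form a Borel set whose projection has full $\nu$-measure, so we may select a Borel kernel $\pi_z$. Represent $\pi_z$ as the law of $(P_{z,u},Q_{z,u})$ for uniform $u\in[0,1]$, jointly measurably in $(z,u)$. On the null set where this pair is undefined or lies outside $\cP_z\times\cQ_z$, replace it by the first pair of kernels in the definition of the noise models.

Apply Lemma~\ref{lem:hide} to $K_{z,u}=P_{z,u}\otimes Q_{z,u}$. Every $\law_\omega$ lies in $\nulls$, and $\bar\law=\law$. Letting $N\to\infty$ proves the claim.

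(c) Let $\Gamma$ be the set of $(z,R)$ such that $R\in\cM_z$, the marginals of $R$ lie in $\cP_z$ and $\cQ_z$, and $R$ is not a product measure. By Lemma~\ref{lem:dual}, $\Gamma$ is Borel. We show that its projection is $D$.

Suppose $\cP_z$ is mixture-free and the first marginal of $R=\int P\otimes Q\,d\pi$ lies in $\cP_z$. Then $P$ is $\pi$-a.s.\ constant, so $R$ is a product. The same holds with $\cQ_z$ in place of $\cP_z$.

Now suppose $z\in D$. Choose nondegenerate measures $\pi_1,\pi_2$ on $\cP_z,\cQ_z$ whose mixtures $\bar P,\bar Q$ lie in $\cP_z,\cQ_z$. There are continuous functions $\varphi_1,\varphi_2$, bounded by $1/2$, such that $a(P)=P\varphi_1-\bar P\varphi_1$ and $b(Q)=Q\varphi_2-\bar Q\varphi_2$ are not a.s.\ zero. Mix $P\otimes Q$ over $(1+ab)\,d\pi_1d\pi_2$. The resulting law has marginals $\bar P,\bar Q$, and
\[
\Cov(\varphi_1(X),\varphi_2(Y))=\int a^2d\pi_1\int b^2d\pi_2>0 .
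\]
This identifies the projection, so $D$ is universally measurable.

If $\law\in\model\setminus\nulls$ and $\P[Z\in D]=0$, then $\law(X,Y\mid Z)\notin\cM_Z$ with positive probability, and (a) applies. If $\nu(D)>0$, select conditional laws from $\Gamma$ on a Borel set of positive $\nu$-measure, and use a product of admissible kernels elsewhere. This gives a law in $\model\setminus\nulls$ to which (b) applies.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:dual}
There is a countable set $\Psi$ of continuous functions bounded by $1/2$ such that, for every $z$ and every law $R$,
\[
R\in\cM_z\iff R\psi\le b_\psi(z):=\sup_{j,l}(P_{j,z}\otimes Q_{l,z})\psi\quad\text{for all }\psi\in\Psi .
\]
\end{lemma}

\begin{proof}
The set $\cM_z$ is convex. To see that it is closed, suppose $\int P\otimes Q\,d\pi_k\to R$ weakly. By Prokhorov's theorem there are compact sets $K_l$ with $\int P(K_l^c)\,d\pi_k\le4^{-l}$ for all $k,l$. By Markov's inequality, the compact set
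\[
\{P:P(K_l^c)\le2^{-l}\text{ for all }l\ge L\}
\]
has $\pi_k$-probability at least $1-2^{1-L}$. The same argument applies to $Q$, so $(\pi_k)$ is tight. A subsequential limit $\pi$ is supported on the closed set $\cP_z\times\cQ_z$. Since $(P,Q)\mapsto P\otimes Q$ is continuous, $R=\int P\otimes Q\,d\pi$.

Give the sample space of $(X,Y)$ a compatible totally bounded metric. Its bounded uniformly continuous functions form a separable space and generate the weak topology on laws. Let $\Psi$ be a countable dense subset of the ball of radius $1/2$ in this space. By the Hahn--Banach theorem, any $R\notin\cM_z$ is strictly separated from $\cM_z$ by a function in the ball, and hence by one in $\Psi$. Finally, $\sup_{R'\in\cM_z}R'\psi=b_\psi(z)$ by continuity and density.
\end{proof}

The next lemma is a version of the construction in \cite{SP}.

\begin{lemma}\label{lem:hide}
Let $\nu$ be atomless, and let $K_{z,u}$ be a Markov kernel indexed by $\R^p\times[0,1]$. Partition $\R^p$ into $N$ Borel cells of $\nu$-mass $1/N$. Let $\omega$ be a random function that is constant on each cell, with independent uniform values. Put
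\[
\law_\omega=\nu(dz)K_{z,\omega(z)},\qquad \bar\law=\nu(dz)\int_0^1K_{z,u}\,du .
\]
Every test based on $n$ observations satisfies $|\E_\omega\E_{\law_\omega}\phi-\E_{\bar\law}\phi|\le n^2/N$.
\end{lemma}

\begin{proof}
Given covariates in distinct cells, the $\omega(Z_i)$ are independent and uniform, so the two conditional laws of the sample agree. Two covariates share a cell with probability at most $n^2/N$.
\end{proof}

\section{Proofs for Section~\ref{sec:boundary}}

Let $f_\mu$ and $g_\mu$ be the densities of $P_\mu$ and $Q_\mu$ with respect to their base measures.

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
(a) If $\cP$ is non-binary, let $\bar A_x=n^{-1}\sum_iA_x(X_i;\widehat\mu_x(Z_i))$, and similarly for $\cQ$. Fourth moments are uniformly bounded on $\model$, so $\widehat\theta,\bar A_x,\bar A_y$ have variances at most $K/n$ for a known $K$. Set $t=\sqrt{3K/(\alpha n)}$. Put $B_x=(\bar A_x+t)_+$ in the non-binary case and $B_x=|I|^2$ otherwise. Define $B_y$ likewise, and report
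\[
\widehat\theta\pm\big(t+\sqrt{B_xB_y}\big).
\]
By Chebyshev's inequality, all the averages used are within $t$ of their means with probability at least $1-\alpha$. On this event, \eqref{eq:A} gives $B_x\ge E_x^2$ and $B_y\ge E_y^2$. Since $|\E\widehat\theta-\theta|\le E_xE_y$, the interval covers $\theta$. Also by \eqref{eq:A}, $\E B_x\le C(E_x^2+\delta_x^2)$, and likewise for $y$. The length bound follows from the Cauchy--Schwarz inequality and $t\le C\delta_x\delta_y$.

(b) We construct alternatives whose average is close to a mixture of nulls. Let $c_0\in(0,1)$ be small, and put $a=c_0\max(\epsilon_x,\delta_x)$ and $b=c_0\max(\epsilon_y,\delta_y)$. All bounds below are uniform in $z$.

\emph{One variable.} Fix $z$, and let $m=\widehat\mu_x(z)$. Define
\[
\bar f=\frac{f_{m+a}+f_{m-a}}2,\qquad w_x=\frac{f_{m+a}-f_{m-a}}{2\bar f}.
\]
Then $|w_x|\le1$, $\int w_x\bar f=0$, $\int xw_x\bar f=a$, and $f_{m+\sigma a}=\bar f(1+\sigma w_x)$ for $\sigma=\pm1$. For each $\sigma$ we choose a density $f^\sigma$ in the family and a function $u_x^\sigma$ with $|u_x^\sigma|\le3$ and $\int u_x^\sigma f^\sigma=0$.

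If $\epsilon_x\ge\delta_x$, let $r=\int w_x^2\bar f$. By Lemma~\ref{lem:expand}, $r\le\int|w_x|\bar f\le Ca\le1/2$ for small $c_0$. Take
\[
f^\sigma=f_{m+\sigma a},\qquad u_x^\sigma=w_x-\frac{\sigma r}{1-r}(1-\sigma w_x).
\]
Then $u_x^\sigma f^\sigma=\bar f\{w_x+\sigma w_x^2-\sigma r(1-w_x^2)/(1-r)\}$. This integrates to zero, and its average over $\sigma$ is $w_x\bar f$.

If $\epsilon_x<\delta_x$, take $f^\sigma=f_m$ and $u_x^\sigma=w_x-\int w_xf_m$.

In both cases the mean of $f^\sigma$ is within $\epsilon_x$ of $m$. Let $\tilde f$ be the average of $f^\sigma$ over $\sigma$, and put $\tilde w_x=w_x-\int w_x\tilde f$. The average of $u_x^\sigma f^\sigma$ is then $\tilde w_x\tilde f$.

Let $d_x=\|\bar f/\tilde f-1\|_{L^2(\tilde f)}$. This is zero in the first case. It is also zero for a binary family, whose density is affine in the mean. In the remaining case $a=c_0n^{-1/4}$, and Lemma~\ref{lem:expand} gives $d_x\le Ca^2$. So in all cases, for small $c_0$,
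\begin{equation}\label{eq:onevar}
d_x\le Cc_0^2n^{-1/2},\qquad |\tilde w_x-w_x|\le d_x,\qquad \int x\tilde w_x\tilde f=\int(x-m)w_x\tilde f\ge a-Cd_x\ge\frac a2 .
\end{equation}
Make the same construction for $Y$, with center $m'=\widehat\mu_y(z)$ and amplitude $b$.

\emph{Two variables.} The function
\[
k^{\sigma,\sigma'}=f^\sigma g^{\sigma'}\big(1+u_x^\sigma u_y^{\sigma'}/9\big)
\]
is a density with marginals $f^\sigma$ and $g^{\sigma'}$. By \eqref{eq:onevar}, its covariance, averaged over independent uniform signs, is at least $ab/36$. Its average density is $\tilde k=\tilde f\tilde g(1+\tilde w_x\tilde w_y/9)$. Compare this with
\[
\bar k=\bar f\bar g(1+w_xw_y/9)=\sum_{\sigma,\sigma'}\frac{1+\sigma\sigma'/9}{4}\,f_{m+\sigma a}\,g_{m'+\sigma'b},
\]
which belongs to $\cM_z$. We have $\|(\tilde f\tilde g)^{1/2}-(\bar f\bar g)^{1/2}\|_2\le d_x+d_y$. The factors $1+\tilde w_x\tilde w_y/9$ and $1+w_xw_y/9$ lie in $[1/2,3/2]$ and differ by at most $d_x+d_y$. Hence the Hellinger distance between $\tilde k$ and $\bar k$ is at most $Cc_0^2n^{-1/2}$. The corresponding laws of $n$ observations are within $Cc_0^2$ in total variation. By Theorem~\ref{thm:testable}(b), the power of $\phi_n$ at $\nu(dz)\tilde k$ is at most $\alpha+Cc_0^2$.

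Finally, apply Lemma~\ref{lem:hide}, letting $u$ encode $(\sigma,\sigma')$. Each $\law_\omega$ lies in $\model$ and has $E_x\le\epsilon_x$ and $E_y\le\epsilon_y$. The average power is at most $\alpha+Cc_0^2+n^2/N$. Moreover, $\theta(\law_\omega)$ is a sum of $N$ independent terms bounded by $C/N$, with total mean at least $ab/36$. It therefore exceeds $ab/72$ with probability tending to one as $N\to\infty$. Choose $c_0$ so that $Cc_0^2\le\eta/2$, and then choose $N$ large. Some $\omega$ has all the required properties.

If $\cQ$ is the set of all laws on $J$, use $B_y=|J|^2$ in (a). In (b), use the binary family supported on the endpoints of $J$.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:expand}
Under (EF), there is $a_0>0$ such that, uniformly over $m,m+a\in I$ with $|a|\le a_0$,
\[
\frac{f_{m+a}(x)}{f_m(x)}=1+\frac{a(x-m)}{V_x(m)}+\frac{a^2H_x(x;m)}{2V_x^2(m)}+O(|a|^3)\quad\text{in }L^2(P_m).
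\]
Under (INT), the restriction $|a|\le a_0$ can be dropped, and $\mu\mapsto f_\mu/f_m$ is continuous from $I$ to $L^2(P_m)$.
\end{lemma}

\begin{proof}
We have $\partial_\mu f_\mu=f_\mu(x-\mu)/V_x(\mu)$ and $\partial_\mu^2f_\mu=f_\mu H_x(x;\mu)/V_x^2(\mu)$. The third derivative is also $f_\mu$ times a polynomial with bounded coefficients. Let $\vartheta(\mu)$ be the natural parameter. The function $f_\mu^2/f_m$ is a bounded multiple of the density with natural parameter $2\vartheta(\mu)-\vartheta(m)$. This parameter stays in a compact subset of the interior when $|\mu-m|\le a_0$, and for all $\mu,m\in I$ under (INT). So the first three derivatives of $f_\mu/f_m$ are uniformly bounded in $L^2(P_m)$. Taylor's formula completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:optimal}}

Norms and inner products are those of $L^2(\law_0)$, and $\nu$ is the law of $Z$ under $\law_0$. Let $\cB_i$ be generated by the first $i-1$ observations together with $Z_i$. We use two standard facts.

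First, a local alternative with score $S$ has log likelihood ratio
\[
n^{-1/2}\sum_iS(X_i,Y_i,Z_i)-\|S\|^2/2+o_P(1)
\]
under $\law_0$ \cite[Lemma 25.14]{vdV}. It is therefore mutually contiguous with $\law_0$, and Le Cam's third lemma applies.

Second, by Lenglart's inequality, a sum of nonnegative adapted variables is $o_P(a_n)$ if the sum of their conditional means is. Likewise, a martingale is $o_P(a_n)$ if its predictable quadratic variation is $o_P(a_n^2)$.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:cgcm}]
(a) For quadratic $V_x$, direct expansion gives
\[
\E[A_x(X;m)\mid Z]=(\mu_x(Z)-m)^2+\frac2{\kappa_x^2}\big\{\Var(X\mid Z)-V_x(\mu_x(Z))\big\}.
\]
The last term is nonnegative on $\nulls^+$, and the same holds for $Y$. Since $m_i$ and $\widehat v_i$ are $\cB_i$-measurable, the computation in \eqref{eq:negative} yields $\E[\xi_i\mid\cB_i]\le0$. Now apply Lemma~\ref{lem:bet}(a).

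(b) Work under $\law_0$. Put $m_i^*=(\mu_x(Z_i),\mu_y(Z_i))$, $v_0=\E v(m_1^*)=\sigma_0^2/\gamma$, and
\[
\xi_i^*=\psi_{m_i^*}(X_i,Y_i)/\sqrt{v_0}.
\]
These variables are i.i.d.\ with mean zero, variance one and finite fourth moment. Let $d_i=|m_i-m_i^*|$, so that $\sum_id_i^2=o_P(\sqrt n)$ by \eqref{eq:rate}. Since $v$ is Lipschitz,
\[
|\widehat v_i-v_0|\le\frac Ci\sum_{j\le i}d_j+\Big|\frac1i\sum_{j\le i}v(m_j^*)-v_0\Big| .
\]
By Hardy's inequality, the squares of the first term sum to at most $C\sum_id_i^2$. The squares of the second have total expectation $O(\log n)$. Thus $\sum_i(\widehat v_i-v_0)^2=o_P(\sqrt n)$.

The coefficients of the quadratic polynomial $\psi_m$ are Lipschitz in $m$, and $v$ is bounded away from zero. Hence
\[
\sum_i\E[(\xi_i-\xi_i^*)^2\mid\cB_i]\le C\sum_i\{d_i^2+(\widehat v_i-v_0)^2\}=o_P(\sqrt n).
\]
By \eqref{eq:negative}, we also have $\sum_i|\E[\xi_i-\xi_i^*\mid\cB_i]|\le C\sum_id_i^2=o_P(\sqrt n)$. Lenglart's inequality now gives \eqref{eq:approx} below.

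Given $Z_1$, the variable $\xi_1^*$ is orthogonal to $R_x$ and $R_y$. Therefore
\[
\langle\xi_1^*,S\rangle=h\sigma_0^2/\sqrt{v_0}=\sqrt\gamma\,h\sigma_0 .
\]
Lemma~\ref{lem:bet}(b) gives the lower bound on the limiting power. Theorem~\ref{thm:envelope}(a) and (c) give the matching upper bound for all tests with asymptotic level $\alpha$, including this one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
(a) Let $T=\sum_jc_j(d\law^{(j)}/d\law_0-1)$ be a finite nonnegative combination of generators of $\cC$. For large $n$, the law $\bar\law_n=(1+T/\sqrt n)\law_0$ is a convex combination of null laws with $Z\sim\nu$. By Theorem~\ref{thm:testable}(b), $\limsup_n\E_{\bar\law_n}\phi_n\le\alpha$.

Dominated convergence shows that $\bar\law_n$ is a local alternative with score $T$. Under $\bar\law_n$, the log likelihood ratio of $\law_n$ to $\bar\law_n$ for the sample therefore converges in law to $N(-\|S-T\|^2/2,\|S-T\|^2)$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(\|S-T\|-z_{1-\alpha})$. Take the infimum over $T$.

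(b) If $\Delta(S)=0$, use the constant test $\alpha$. Otherwise let $\psi$ be $S$ minus its projection on $\cC$. Then
\[
\E[\psi\mid Z]=0,\qquad \langle\psi,S\rangle=\|\psi\|^2=\Delta(S)^2,\qquad \langle\psi,T\rangle\le0\quad(T\in\cC).
\]
Write $m(z)=(\mu_x(z),\mu_y(z))$. For $\mu\in I\times J$, let $\E_\mu$ denote expectation over independent $X,Y$ from the two families with mean vector $\mu$.

Consider the null law whose mean vector is $\mu$ on a Borel set and $m(z)$ elsewhere. By (INT), it gives a generator of $\cC$. Since the set is arbitrary, $\E_\mu\psi(X,Y,z)\le0$ for $\nu$-almost every $z$. By continuity in $\mu$, the exceptional set can be chosen independently of $\mu$. Outside this set, $\mu\mapsto\E_\mu\psi$ attains its maximum, zero, at the interior point $m(z)$. Its gradient vanishes there, so $\psi$ is conditionally orthogonal to $1,x,y$.

We next approximate $\psi$ by a function with uniformly bounded moments and nonpositive mean under every null. Clip $\psi$ to $[-L,L]$ and subtract the conditional projection of the result on the span of $1,x,y$. Call this function $\psi_L$, and put
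\[
d_L(z)^2=\E_{\law_0}[(\psi_L-\psi)^2\mid Z=z].
\]
Then $\|d_L\|\le\|\psi\one\{|\psi|>L\}\|\to0$. The difference $\psi_L-\psi$ is conditionally orthogonal to $1,x,y$. Lemma~\ref{lem:expand} and the Cauchy--Schwarz inequality therefore give a constant $C_1$ with
\[
|\E_\mu(\psi_L-\psi)(X,Y,z)|\le C_1d_L(z)\,|\mu-m(z)|^2\qquad(\mu\in I\times J).
\]
Define
\[
\tilde\psi_L=\big[\psi_L-C_1d_L(z)\{A_x(x;\mu_x(z))+A_y(y;\mu_y(z))\}\big]\,\one\{d_L(z)\le1\},
\]
and set it to zero on the exceptional set of $z$. By \eqref{eq:A}, $\E_\mu\tilde\psi_L(X,Y,z)\le0$ for all $\mu$ and all $z$. Moreover, $\E_{\law_0}\tilde\psi_L=0$, $|\tilde\psi_L|\le C_L(1+x^2+y^2)$, and $\tilde\psi_L\to\psi$ in $L^2(\law_0)$.

Apply Lemma~\ref{lem:bet} with $\xi_i=\xi_i^*=\tilde\psi_L(X_i,Y_i,Z_i)/\|\tilde\psi_L\|$. For each large $L$, this gives level $\alpha$ tests whose power has limit inferior at least $\Phi(\langle\tilde\psi_L,S\rangle/\|\tilde\psi_L\|-z_{1-\alpha})$. Letting $L$ grow sufficiently slowly with $n$ proves (b).

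(c) Let $a(z),b(z)$ be bounded measurable functions. Let $\ell_t$ be the density, relative to $\law_0$, of the null law with regressions $\mu_x+ta$ and $\mu_y+tb$. By Lemma~\ref{lem:expand}, as $t\downarrow0$,
\[
\frac{\ell_t-1}t\to\frac{aR_x}{V_x}+\frac{bR_y}{V_y},\qquad
\frac{\ell_t+\ell_{-t}-2}{2t^2}\to T:=\frac{a^2H_x}{2V_x^2}+\frac{abR_xR_y}{V_xV_y}+\frac{b^2H_y}{2V_y^2}
\]
in $L^2(\law_0)$. Here all quantities are evaluated at the true means. The first limit and closedness show that $h_xR_x+h_yR_y\in\cC$. The second shows that $T\in\cC$. Thus $\Delta(S)\le h\|R_xR_y-T\|$.

Choose $a,b>0$ so that $ab=(1-\gamma)V_xV_y$ and $a^2\kappa_x/V_x=b^2\kappa_y/V_y$, where $\gamma=\gamma(Z)$. The functions $H_x$, $H_y$ and $R_xR_y$ are conditionally orthogonal. By \eqref{eq:H},
\begin{align*}
\E[(R_xR_y-T)^2\mid Z]
&=\gamma^2V_xV_y+\frac{a^4\kappa_x^2}{4V_x^2}+\frac{b^4\kappa_y^2}{4V_y^2}\\
&=\Big\{\gamma^2+(1-\gamma)^2\frac{\kappa_x\kappa_y}2\Big\}V_xV_y=\gamma V_xV_y .
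\end{align*}
The last step uses $(1-\gamma)\kappa_x\kappa_y/2=\gamma$. Taking expectations proves (c).
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:bet}
Let $\xi_i$ be a function of the first $i$ observations. Apply steps 2--4 of Algorithm~\ref{alg} with a fixed constant $M$.
\begin{enumerate}
\item[(a)] Under any law with $\E[\xi_i\mid\cB_i]\le0$ and $\E|\xi_i|^3\le M$ for all $i$, the rejection probability is at most $\alpha$.
\item[(b)] Suppose $\law_0$ satisfies the conditions in (a). Let $\xi_i^*=\xi^*(X_i,Y_i,Z_i)$ have mean zero, variance one and finite fourth moment under $\law_0$. Assume that, under $\law_0$,
\begin{equation}\label{eq:approx}
\sum_i(\xi_i-\xi_i^*)^2=o_P(\sqrt n),\qquad \sum_i(\xi_i-\xi_i^*)=o_P(\sqrt n).
\end{equation}
Then the power against a local alternative with score $S$ has limit inferior at least $\Phi(\langle\xi^*,S\rangle-z_{1-\alpha})$.
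\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $W_0<0$, the test never rejects. Otherwise let $N$ be the first time $W_k$ leaves $[0,1)$, capped at $n$. Since $0\le\partial_xu\le1/\varepsilon$, the process $W_k$ is a supermartingale, and
\[
W_N\ge\one\{\text{reject}\}-\frac{\max_i|\xi_i|}{\varepsilon\sqrt n}.
\]
Also $\E\max_i|\xi_i|\le(nM)^{1/3}$. Optional stopping gives $\P[\text{reject}]\le W_0+M^{1/3}/(\varepsilon n^{1/6})=\alpha$.

(b) We have $u(0,0)=\alpha-3\varepsilon$, $\partial_tu+\frac12\partial_x^2u=0$, and $|\partial_x^ju|\le C\varepsilon^{-j}$ for $j\le4$. Taylor's formula gives
\[
u\Big(G_i,\frac in\Big)-u\Big(G_{i-1},\frac{i-1}n\Big)
=\partial_xu\,\frac{\xi_i}{\sqrt n}+\partial_x^2u\,\frac{\xi_i^2-1}{2n}+O\Big(\frac{1+|\xi_i|^3}{\varepsilon^4n^{3/2}}\Big),
\]
with derivatives evaluated at $(G_{i-1},(i-1)/n)$.

Under $\law_0$, the remainders sum in absolute value to $O_P(\varepsilon^{-4}n^{-1/2})$. By \eqref{eq:approx} and the Cauchy--Schwarz inequality, $n^{-1}\sum_i|\xi_i^2-\xi_i^{*2}|=o_P(n^{-1/4})$. The partial sums of $\partial_x^2u\,(\xi_i^{*2}-1)/n$ form a martingale, whose maximum is $O_P(\varepsilon^{-2}n^{-1/2})$ by Doob's inequality. Since $\varepsilon$ decreases only logarithmically,
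\[
\max_{k\le n}\big|W_k-u(G_k,k/n)-3\varepsilon\big|=o_P(\varepsilon).
\]
By contiguity this also holds under the local alternative. With probability tending to one, we then have $W_k\ge u(G_k,k/n)+\varepsilon>0$ for all $k$. On this event the test rejects whenever $u(G_n,1)\ge1-\varepsilon$, that is, whenever $G_n\ge c_n+\varepsilon z_{1-\varepsilon}$. This threshold converges to $z_{1-\alpha}$. By \eqref{eq:approx} and Le Cam's third lemma, $G_n$ converges in law to $N(\langle\xi^*,S\rangle,1)$.
\end{proof}

\section{Proofs for Section~\ref{sec:gaussian}}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
(a) Under any null, the conditional law of $U_i$ given $\cB_i$ is normal with variance one. So $U_i^2$ is conditionally stochastically larger than $\chi_1^2$. Let $F_k(t)=\P[t+\chi_k^2\le\chi^2_{n,\alpha}]$, with $\chi_0^2=0$. Each $F_k$ is nonincreasing, so
\[
\E\Big[F_{n-i}\Big(\sum_{j\le i}U_j^2\Big)\,\Big|\,\cB_i\Big]\le F_{n-i+1}\Big(\sum_{j<i}U_j^2\Big).
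\]
Iterating gives $\E\phi_n^\chi\le F_n(0)=\alpha$.

(b) Let $\Sigma^+$ be obtained from $\Sigma$ by replacing $\lambda_2$ with $\max(\lambda_2,1)$. Since $\Sigma^+-I_2$ is positive semidefinite, a normal law with covariance $\Sigma^+$ is a mixture of normal laws with covariance $I_2$. By Theorem~\ref{thm:testable}(b), every level $\alpha$ test rejects with probability at most $\alpha$ when $\Sigma$ is replaced by $\Sigma^+$ in \eqref{eq:gaussalt}. This settles the case $\lambda_2\ge1$.

If $\lambda_2<1$, let $w$ be a corresponding unit eigenvector, and let $r_i$ be the residual vector at the regression functions of the alternative. The Neyman--Pearson test of $\Sigma^+$ against $\Sigma$ rejects when $\sum_i(w^\top r_i)^2\le\chi^2_{n,\alpha}$, and it has the stated power. Under every null, $w^\top r_i$ is conditionally normal with variance one. So this test has level $\alpha$, by the argument in (a). For unit diagonal and positive correlation, $w=(1,-1)^\top/\sqrt2$.

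(c) We have $\lambda_1>1$ for large $n$, and $\lambda_2=1-h/\sqrt n+o(n^{-1/2})$. Also $\chi^2_{n,\alpha}=n-z_{1-\alpha}\sqrt{2n}+o(\sqrt n)$. The limit of the maximum power follows from (b) and the central limit theorem.

For $\phi_n^\chi$, write $U_i=\zeta_i+a_i$. Here $a_i$ is $\cB_i$-measurable, with $\sum_ia_i^2=o_P(\sqrt n)$ by \eqref{eq:rate}. The variable $\zeta_i$ is independent of $\cB_i$ and is centered normal with variance $1-h/\sqrt n+o(n^{-1/2})$. Lenglart's inequality gives $\sum_ia_i\zeta_i=o_P(n^{1/4})$. Thus $\sum_iU_i^2=\sum_i\zeta_i^2+o_P(\sqrt n)$, and the same limit follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We use a second moment calculation familiar from sparse regression \cite{Verzelen,CG}. Put $\rho=h/\sqrt n$. Dropping the $o(n^{-1/2})$ term in \eqref{eq:sigman} changes the law of the sample by $o(1)$ in total variation. Let $R_x,R_y$ be the residuals at the regression functions of the alternative, and set
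\[
T=\frac{R_x+R_y}{\sqrt{2(1+\rho)}},\qquad U=\frac{R_x-R_y}{\sqrt2}.
\]
Under the alternative, $Z,T,U$ are independent, with $T\sim N(0,1)$ and $U\sim N(0,1-\rho)$. Let $\law^+$ be the same law with $U\sim N(0,1)$.

Let $k=\min(\lfloor s/2\rfloor,\lfloor\sqrt n\rfloor)$. Let $\beta\in\R^p$ equal $\sqrt{\rho/(2k)}$ on a uniformly random set of $k$ coordinates, and zero elsewhere. Let $\law_\beta$ be the null law obtained by adding $Z^\top\beta$ to both regression functions and using independent standard normal noises. It belongs to the sparse null class.

Under $\law_\beta$, the variable $U$ is standard normal and independent of $(Z,T)$. The pair $(Z,T)$ is jointly Gaussian with standard marginals and cross-covariance $w=\sqrt{2/(1+\rho)}\,\beta$. By Mehler's formula, its density relative to independence is
\[
\ell_\beta=\sum_{j\ge0}|w|^j\,\mathrm{He}_j(w^\top Z/|w|)\,\mathrm{He}_j(T),
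\]
where $\mathrm{He}_j$ are the orthonormal Hermite polynomials. Hence $\E_{\law^+}[\ell_\beta\ell_{\beta'}]=(1-w^\top w')^{-1}$.

Let $K$ be the size of the intersection of two independent supports, so that $0\le w^\top w'\le\rho K/k$. The moment generating function of $K$ is at most that of a $\mathrm{Binomial}(k,k/p)$ variable \cite[Theorem 4]{Hoeffding}. For $\rho\le1/2$, the chi-squared divergence of the mixture from $\law^+$ therefore satisfies
\[
1+\chi^2\big(\E_\beta\law_\beta^{\otimes n}\,\big\|\,(\law^+)^{\otimes n}\big)\le\E e^{2n\rho K/k}\le\exp\Big(\frac{k^2}pe^{2h\sqrt n/k}\Big).
\]
The right side tends to one, because $k^2/p\le p^{-c/(1+c)}$ and $\sqrt n/k=o(\log p)$. It follows that $\E_{\law^+}\phi_n\le\alpha+o(1)$.

The most powerful test of $\law^+$ against the alternative rejects for small values of the sum of squares of the $n$ copies of $U$. At level $\alpha+o(1)$, its power converges to $\Phi(h/\sqrt2-z_{1-\alpha})$, which proves the bound.
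\end{proof}

\end{document}
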